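# How Much Mismatch Does a Gaussian Process Need to Over-fit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning curve of Gaussian process regression cannot rise if the student model matches the teacher, but can have many over-fitting maxima if it does not. I determine how much mismatch this takes. Call the mismatch at most $\kappa$ if, after a common rescaling, the teacher's covariance function and noise variance lie between the student's and $\kappa$ times the student's. Suppose the student's prior variance is at most $S$ times her noise variance. Then the learning curve is non-increasing, for all such pairs and all input distributions, if and only if
$$\kappa\le\kappa_c(S)=1+\frac1{h(h(1+S))},\qquad h(t)=\frac{1+t}{2\sqrt t}.$$
This threshold falls from 2 to 1 as $S$ grows. For continuous covariances on compact spaces, the number of maxima is finite but can be arbitrarily large when $\kappa_c<\kappa<2$, and can be infinite when $\kappa\ge2$. One-dimensional Ornstein-Uhlenbeck students, and linear perceptrons with Gaussian inputs, tolerate a mismatch of 2 at every noise level. For suitable inputs and low noise, in contrast, any overestimate of the lengthscale makes the curve of an RBF or Matérn-3/2 student rise. For suitable inputs, any error in the noise level does the same to a linear perceptron with the correct prior.

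## 1 Introduction

Gaussian process (GP) regression comes with a guarantee that more data cannot hurt. If the 'student' uses the model from which the 'teacher' generates the data, her prediction is a conditional expectation. The learning curve $\epsilon(n)$, the average generalization error after $n$ examples, is then non-increasing. Sollich [1] found, from a spectral approximation supported by simulations, that a mismatched student can instead pass through arbitrarily many over-fitting maxima. His examples of this are far from matched, with noise variances underestimated by up to four orders of magnitude. What happens in between? Is monotonicity lost as soon as the model is wrong, or does it survive a definite amount of mismatch? This paper answers that question.

Earlier work on wrong covariance functions controls the size of the error. Cleveland [2] showed that a mismatch $\kappa$ inflates it by at most a factor $(1+\kappa)^2/(4\kappa)$, and conditions for asymptotic efficiency are known [3]. Such bounds do not fix the sign of $\epsilon(n+1)-\epsilon(n)$. The literature on that sign, surveyed in [4], contains examples of rising curves [5] and ways of removing them by tuning [6, 7]. The closest result I know is due to Nakkiran et al. [7]: linear ridge regression with isotropic Gaussian inputs is monotone when the ridge is at least the optimal one. I know of no earlier guarantee of monotonicity under mismatch for general covariance functions and inputs.

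The setting is as follows. Training inputs $x^1,\dots,x^n$ and test inputs are drawn independently from a distribution $\mu$ on a separable metric space. The student believes that the target $\theta$ is a zero-mean GP with covariance function $C$, observed with independent Gaussian noise of variance $\sigma^2>0$. From the outputs $\mathbf y$ she predicts
$$\hat\theta(x)=\mathbf k(x)^{\rm T}\mathbf K^{-1}\mathbf y,\qquad \mathbf K_{ij}=C(x^i,x^j)+\sigma^2\delta_{ij},\qquad \mathbf k(x)_i=C(x^i,x).$$
The teacher actually uses $C_*$ and $\sigma_*^2$. Both covariance functions are continuous, with $\mu$-integrable diagonals. The error $\epsilon(n)$ is the average of $[\hat\theta(x)-\theta(x)]^2$ over the teacher, the noise and all inputs. An *over-fitting maximum* is a rise of $\epsilon$ followed, possibly after a flat stretch, by a fall.

Write $A\preceq B$ if the kernel $B-A$ is positive semidefinite. Multiplying $C$ and $\sigma^2$ by a common factor leaves the predictions unchanged. I therefore say that the *mismatch is at most $\kappa$* if, after such a rescaling,
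$$C\preceq C_*\preceq\kappa C,\qquad \sigma^2\le\sigma_*^2\le\kappa\sigma^2. \tag{1}$$
Common eigenfunctions, which are assumed in [1], are not required. When they exist, (1) says that all ratios of teacher to student eigenvalues, and the ratio of the noise variances, lie within a factor $\kappa$ of each other. A noise variance or signal variance that is wrong by a factor $\lambda\ge1$ gives $\kappa=\lambda$. For a Matérn covariance of smoothness $\nu$ in $\mathbb R^d$, a lengthscale that is wrong by a factor $\lambda$ gives $\kappa=\lambda^{2\nu+d}$, as one sees by dividing the spectral densities.

The second parameter is the student's signal-to-noise ratio (SNR). It is *at most $S$* if $C(x,x)\le S\sigma^2$ for all $x$.

Everything below starts from an exact formula for the effect of one example. Fix the training inputs and let $e=\theta-\hat\theta$. Denote the covariance of $e$ by $G(x,z)$ under the student model and by $G_*(x,z)$ under the teacher model. Thus $G(x,z)=C(x,z)-\mathbf k(x)^{\rm T}\mathbf K^{-1}\mathbf k(z)$ is the usual posterior covariance. Put
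$$s(x)=\sigma^2+G(x,x),\qquad \rho(x)=\frac{\sigma_*^2+G_*(x,x)}{s(x)}.$$
Since $e$ is the same linear function of $\theta$ and the noise in both models, (1) implies
$$G\preceq G_*\preceq\kappa G,\qquad 1\le\rho\le\kappa. \tag{2}$$
A new example at $x$, with noise $\xi$, changes $e(z)$ to $e(z)-G(x,z)[e(x)+\xi]/s(x)$. Square this and average, including over $x$ and $z$. The true reduction in error, and the reduction that the student expects, are
$$\Delta=\iint\frac{2G(x,z)G_*(x,z)-\rho(x)G(x,z)^2}{s(x)}\,d\mu\,d\mu,\qquad \hat\Delta=\iint\frac{G(x,z)^2}{s(x)}\,d\mu\,d\mu. \tag{3}$$
Finally, $\epsilon(n)-\epsilon(n+1)=\langle\Delta\rangle$, where the average is over the first $n$ inputs.

## 2 Calculating the threshold

The difficulty in (3) is the denominator $s(x)$, which the approximation in [1] replaces by its average. Here I keep it and compare $\Delta$ with $\hat\Delta$ for each fixed training set. I will often use the fact that
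$$\iint A(x,z)B(x,z)\,d\pi(x)\,d\pi(z)\ge0\qquad\text{if } A,B\succeq0. \tag{4}$$
This holds for any finite measure $\pi$ that integrates both diagonals, because the integral is the trace of a product of two positive operators.

By (2) we can write $2G_*=(\kappa+1)G+(\kappa-1)D$ with $-G\preceq D\preceq G$. The kernels are symmetric, so in integrals of their products $1/s(x)$ may be replaced by the arithmetic mean of $1/s(x)$ and $1/s(z)$. To use (4) we need the geometric mean instead. Define therefore
$$d\pi=\frac{d\mu}{\sqrt s},\qquad r(x,z)=h\!\left(\frac{s(x)}{s(z)}\right),\qquad h(t)=\frac{1+t}{2\sqrt t},$$
so that $r$ is the ratio of the two means. Abbreviate $[F]=\iint F\,d\pi\,d\pi$. Then $\hat\Delta=[rG^2]$, and $\rho\le\kappa$ gives
$$\Delta\ge[rG^2]+(\kappa-1)[rGD], \tag{5}$$
with equality if $\rho\equiv\kappa$.

Two observations control the last term. First, (4) applied to $G+D$ and $G-D$ gives $[D^2]\le[G^2]$. Second, $\sigma^2\le s\le(1+S)\sigma^2$, so that $1\le r\le\chi$ with $\chi=h(1+S)$. Hence $(r-1)(r-\chi)\le0$, that is, $r^2+\chi\le(1+\chi)r$. Arguing as in the classical proof of Kantorovich's inequality [8],
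$$\big|[rGD]\big|\le\frac{[r^2G^2]+\chi[D^2]}{2\sqrt\chi}\le\frac{[(r^2+\chi)G^2]}{2\sqrt\chi}\le h(\chi)\,[rG^2].$$
Substituting into (5),
$$\Delta\ge\big\{1-(\kappa-1)\,h(h(1+S))\big\}\,\hat\Delta. \tag{6}$$
The factor in braces is nonnegative exactly when
$$\kappa\le\kappa_c(S)=1+\frac1{h(h(1+S))}. \tag{7}$$

Although several inequalities went into (6), they can all be saturated together. Let $\kappa>\kappa_c(S)$, and choose $0<S'<S$ with $\kappa>\kappa_c(S')$. Now put $u=\sqrt{1+S'}$, $\chi=h(1+S')$ and $g=\chi^{-1/2}$. Take two groups of inputs: the single point $0$, with probability $1/(1+u)$, and $M$ equally likely points which share the remaining probability. Let $\tau=1$ on the first group and $\tau=-1$ on the second. Let $W(x,z)=1$ if $x=z\ne0$, and $W=0$ otherwise. With the positive semidefinite kernels
$$P(x,z)=\tfrac12(1+g),\qquad N(x,z)=\tfrac12(1-g)\,\tau(x)\tau(z),$$
define
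$$C=S'W+\eta(P+N),\quad C_*=\kappa S'W+\eta(P+\kappa N),\quad \sigma^2=1,\quad\sigma_*^2=\kappa. \tag{8}$$
This satisfies (1), and has SNR at most $S$ for $0<\eta\le S-S'$.

At $n=0$ we have $G=C$ and $G_*=C_*$. Let $M\to\infty$ and then $\eta\to0$. The kernel $W$ is supported on a set of probability at most $1/M$, so it affects the limit of (3) only through $s$ and $\rho$. We get $\rho\to\kappa$, while $s$ tends to $1$ on the first group and to $u^2$ on the second. Thus $\pi$ gives the two groups equal mass. Away from the support of $W$ the limiting values are:

| | $r$ | $G/\eta$ | $D/\eta$ |
|---|---|---|---|
| $x,z$ in the same group | $1$ | $1$ | $-g$ |
| $x,z$ in different groups | $\chi$ | $g$ | $-1$ |

Since (5) becomes an equality,
$$\frac{\Delta}{\hat\Delta}\to1-(\kappa-1)\frac{g+\chi g}{1+\chi g^2}=1-(\kappa-1)h(\chi)<0.$$
This completes the proof of the main result.

**Theorem 1.** *Let $0<S<\infty$. If the mismatch is at most $\kappa$ and the SNR at most $S$, then (6) holds for every input distribution and every set of training inputs. In particular, the learning curve is non-increasing if $\kappa\le\kappa_c(S)$. For every $\kappa>\kappa_c(S)$ there is such a problem, on a finite input space, with $\epsilon(1)>\epsilon(0)$.*

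The threshold decreases very slowly:

| $S$ | $1$ | $10$ | $100$ | $10^4$ |
|---|---|---|---|---|
| $\kappa_c(S)$ | $1.9996$ | $1.958$ | $1.742$ | $1.277$ |

One has $2-\kappa_c\sim S^4/512$ as $S\to0$, and $\kappa_c-1\sim2\sqrt2\,S^{-1/4}$ as $S\to\infty$. Example (8) shows why it decreases at all. The student trusts an example at the input $0$, where $s$ is small, and extrapolates from it to a much more probable region. The correlation $g$ which she uses for this is so weak that a small mismatch can cancel it.

The proof of (6) used only $\sup s/\inf s\le1+S$. For a given training set, $S$ can therefore be replaced by any upper bound on $G(x,x)/\sigma^2$. This suggests that the threshold returns to 2 late in learning, and leads to a classification of how many maxima can occur.

**Theorem 2.** *Fix $0<S<\infty$ and $\kappa\ge1$. Consider all problems with continuous covariance functions on compact metric spaces, SNR at most $S$ and mismatch at most $\kappa$.*

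*(a) If $\kappa\le\kappa_c(S)$, none has an over-fitting maximum.*

*(b) If $\kappa_c(S)<\kappa<2$, each has finitely many, but the number can be arbitrarily large.*

*(c) If $\kappa\ge2$, some have infinitely many. If $\kappa>2$, this can happen with $C=C_*$.*

*Proof.* Part (a) is contained in Theorem 1.

For finiteness in (b), restrict the input space to the support of $\mu$, and assume $C\not\equiv0$ there, since otherwise $\epsilon\equiv0$. Choose $S_0>0$ with $\kappa<\kappa_c(S_0)$. Cover the space by finitely many open balls, within each of which
$$C(x,x)+C(z,z)-2C(x,z)\le S_0\sigma^2/2.$$
Suppose that every ball contains at least $2/S_0$ training inputs. Under the student model, the mean of the outputs in a ball containing $x$ then predicts $\theta(x)$ with mean squared error at most $S_0\sigma^2$. Hence $G(x,x)\le S_0\sigma^2$ everywhere, and (6) gives $\Delta\ge c\hat\Delta$ with a fixed $c>0$. Each ball has positive probability, so the supposition fails with probability exponentially small in $n$. As $\Delta$ and $\hat\Delta$ are uniformly bounded,
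$$\langle\Delta\rangle\ge c\langle\hat\Delta\rangle-c_1e^{-c_2n}$$
for some $c_1,c_2>0$.

It remains to see that $\hat\Delta$ is not exponentially small. In a feature representation $C(x,z)=\psi_x^{\rm T}\psi_z$,
$$G(x,z)=\psi_x^{\rm T}\Big(\mathbf I+\sigma^{-2}\sum_i\psi_{x^i}\psi_{x^i}^{\rm T}\Big)^{-1}\psi_z.$$
The operator being inverted has norm at most $1+nS$, so $G\succeq C/(1+nS)$. Applying (4) to the sum and difference of these two kernels,
$$\hat\Delta\ge\frac{\iint C^2\,d\mu\,d\mu}{\sigma^2(1+S)(1+nS)^2}.$$
Therefore $\langle\Delta\rangle>0$ for all large $n$.

To produce many maxima I use widely separated learning stages, as in the hierarchical scenario of [1]. Take problems of the form (8), indexed by $j$, whose learning curves satisfy $\epsilon_j(1)>\epsilon_j(0)$. For (b) take any finite number of them. For (c) take infinitely many, the $j$-th with SNR at most $S/j$, which is possible because $\kappa\ge2>\kappa_c(S/j)$. If $\kappa>2$ we may instead use single inputs, with the same noise variances and $C=C_*=v_j$, where $0<v_j<\min(\kappa-2,S/j)$. These have $\rho=(\kappa+v_j)/(1+v_j)>2$ at $n=0$, so again $\Delta<0$. In all cases $\epsilon_j$ is bounded and tends to zero, by (2), since every input is eventually sampled many times.

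Fix weights $p_j>0$ which sum to one. Form the disjoint union of $m_j$ copies of problem $j$, each with probability $p_j/m_j$, and let different copies be uncorrelated. In case (c), add one limit point with zero variance. The space is then compact, and the covariances are continuous because $S/j\to0$. The learning curve is
$$\epsilon(n)=\sum_jT_j(n),\qquad T_j(n)=p_j\big\langle\epsilon_j\big({\rm Binomial}(n,p_j/m_j)\big)\big\rangle.$$
As $m_j\to\infty$, the value $T_j(\lfloor tm_j/p_j\rfloor)$ tends to $F_j(t)=p_j\langle\epsilon_j({\rm Poisson}(t))\rangle$. We have $F_j'(0)>0$ and $F_j(\infty)=0$. So there are $0<t_j^-<t_j<t_j^+$ and $\delta_j>0$ with $F_j(t_j)\ge F_j(t_j^\pm)+4\delta_j$. Let $n_j^-,n_j,n_j^+$ be the corresponding values of $\lfloor tm_j/p_j\rfloor$. Choose $m_1,m_2,\dots$ in turn, each so large that:

- $n_j^->n_{j-1}^+$, and $T_j(n_j)\ge T_j(n_j^\pm)+3\delta_j$;
- $\sum_{i<j}T_i(n)<\delta_j$ for all $n\ge n_j^-$;
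- $T_j$ varies by less than $2^{-j}\min_{i<j}\delta_i$ on $0\le n\le n_{j-1}^+$.

Conditions referring to earlier stages are omitted for $j=1$. Then $\epsilon(n_j)\ge\epsilon(n_j^\pm)+\delta_j$, so each of the disjoint intervals $(n_j^-,n_j^+)$ contains a maximum. ∎

## 3 Examples

Theorem 1 describes the worst case, and its margin disappears as the noise goes to zero. I now ask which of the students considered in [1] keep a margin at all noise levels.

The best that one can hope for is a factor 2. Indeed, take any $C=C_*$ with $\iint C^2\,d\mu\,d\mu>0$, and let $\sigma_*^2=\kappa\sigma^2\to\infty$. At $n=0$, dominated convergence in (3) gives $\sigma^2\Delta\to(2-\kappa)\iint C^2\,d\mu\,d\mu$, which is negative for $\kappa>2$. In the other direction, put $A=G_*-G\succeq0$. Then (3) gives
$$\Delta\ge(2-\kappa)\hat\Delta+2J,\qquad J=\iint\frac{G(x,z)A(x,z)}{s(x)}\,d\mu\,d\mu. \tag{9}$$
So the factor 2 is attained whenever $J\ge0$.

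### The spectral approximation

The approximation of [1] predicts a margin of 2 for every student. To see this, let $\Lambda_i$ and $\Lambda_i^*$ be the student and teacher eigenvalues. For $v\ge0$ put $g_i=\Lambda_i/(1+v\Lambda_i)$ and
$$a=\sigma^2+\sum_ig_i,\qquad b=\sigma^2+\sum_i\frac{\Lambda_i}{(1+v\Lambda_i)^2},\qquad b_*=\sigma_*^2+\sum_i\frac{\Lambda^*_i}{(1+v\Lambda_i)^2}.$$
The final formula of [1] rearranges to $\epsilon+\sigma_*^2=ab_*/b$, where $n=va$ is an increasing function of $v$. Let primes denote $v$-derivatives. Condition (1) gives $-b_*'/b_*\ge-b'/(\kappa b)$. Also $b=a-v\sum g_i^2$. For $\kappa\le2$ it follows that
$$\Big(\ln\frac{ab_*}b\Big)'\le\frac{a'}a-\frac{b'}{2b}=-\frac{\sum g_i^2}{a}+\frac{\sum g_i^2-v\sum g_i^3}{a-v\sum g_i^2}\le0,$$
since $(\sum g_i^2)^2\le a\sum g_i^3$ by Cauchy-Schwarz. Maxima at $\kappa\le2$ are thus invisible to the approximation. The remaining examples show that its prediction is exactly right for some problems and fails completely for others.

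### Linear perceptrons

**Theorem 3.** *Let the inputs be vectors in $\mathbb R^d$.*

*(a) Suppose they are zero-mean Gaussian, with any covariance, and $C(x,z)=x^{\rm T}\mathbf\Lambda z$, $C_*(x,z)=x^{\rm T}\mathbf\Lambda_*z$. If the mismatch is at most 2, the learning curve is non-increasing.*

*(b) Let $C(x,z)=C_*(x,z)=x\cdot z$. For any $\sigma^2\ne\sigma_*^2$ there are a dimension $d$ and an input distribution with bounded support for which the learning curve rises at some $n$.*

When inputs and priors are all isotropic, the factor 2 in (a) can also be obtained from the interlacing argument of [7]. Part (b) shows that the safety of over-regularization proved there does not extend to general inputs, even with the correct prior. It also shows that common eigenfunctions alone give no margin.

*Proof.* (a) After a linear change of variables on the support of $\mu$, the inputs are standard Gaussian. Write $G(x,z)=x^{\rm T}\mathbf Gz$ and $A(x,z)=x^{\rm T}\mathbf Az$, with $\mathbf G,\mathbf A\succeq0$. Then
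$$J={\rm tr}\,\mathbf{WGA},\qquad\mathbf W=\Big\langle\frac{xx^{\rm T}}{\sigma^2+x^{\rm T}\mathbf Gx}\Big\rangle_x.$$
In an eigenbasis of $\mathbf G$, symmetry under sign changes of the coordinates makes $\mathbf W$ diagonal. Hence $\mathbf{WG}\succeq0$ and $J\ge0$.

(b) Rescale so that $\sigma^2=1$ and $\sigma_*^2=1+\delta$, with $\delta\ge-1$ and $\delta\neq0$. With $\mathbf G=(\mathbf I+\sum_ix^ix^{i\rm T})^{-1}$, the true error at a test input $z$ is
$$z^{\rm T}\big\{\mathbf G+\delta(\mathbf G-\mathbf G^2)\big\}z\ \le\ (1+|\delta|)\,|z|^2. \tag{10}$$
Take an orthonormal basis $e_1,e_2,f_1,\dots,f_{m-1}$ and define
$$a_t=Le_1+L^2\sum_{k=1}^{m-1}t^kf_k,\qquad b=e_1+e_2,\qquad z=\Big(1-\frac{3\delta}{6+\delta}\Big)e_1+2e_2.$$
For the moment, test only at $z$. Let each training input be $b$ with probability $p$, and otherwise $a_t$ with $t$ uniform on $[1,2]$. Call the average error $E(n)$.

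The inputs $a_t$ imitate Shamir's secret sharing scheme [9]: for large $L$, any $m$ of them reveal the first weight, and fewer reveal nothing about it. To be precise, take $j$ distinct values of $t$ and let $L\to\infty$. If $j<m$, the vectors $a_t/L^2$ converge to linearly independent vectors in the span of the $f_k$, by Vandermonde's determinant. If $j\ge m$, then $\sum a_ta_t^{\rm T}$ is at least a positive constant times $L^2$ on the span of $e_1$ and the $f_k$. So $(\mathbf I+\sum a_ta_t^{\rm T})^{-1}$ tends to an orthogonal projection. It acts on the $(e_1,e_2)$-plane as the identity in the first case, and as ${\rm diag}(0,1)$ in the second.

Adding the input $b$ is a continuous rank-one update of $\mathbf G$. From (10) we obtain the following limits:

| training inputs | $\mathbf G$ on the plane | error at $z$ |
|---|---|---|
| at least $m$ of type $a_t$, no $b$ | ${\rm diag}(0,1)$ | $4$ |
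| $m$ of type $a_t$, one $b$ | ${\rm diag}(0,\tfrac12)$ | $2+\delta$ |
| $m-1$ of type $a_t$, one $b$ | $\mathbf I-bb^{\rm T}/3$ | $2+\delta-\delta^2/(6+\delta)$ |

The last two rows show that, after seeing $b$, the student is harmed by being told the first weight exactly. Two or more copies of $b$ occur with probability $O(p^2)$. By bounded convergence, for fixed $m$,
$$E(m+1)-E(m)=p\Big(\frac{m\delta^2}{6+\delta}+\delta-2\Big)+O(p^2)+o(1)\qquad(L\to\infty),$$
where the $O(p^2)$ term is uniform in $L$. Choose $m$ so that the bracket is positive, then $p$ small, then $L$ large. This gives $E(m+1)>E(m)$.

To make the test and training distributions equal, replace each input by $z/q$ with probability $q$, and use this mixture for both. As $q\to0$, the training set contains $z/q$ with probability $O(q)$, and the other test inputs contribute $O(1)$ to the error. By (10), $q\,\epsilon(n)\to E(n)$. Hence $\epsilon(m+1)>\epsilon(m)$ for small $q$. ∎

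### One-dimensional inputs

Three covariance functions $C(x,z)=c(x-z)$ are compared in [1]. They are the Ornstein-Uhlenbeck (OU) form $c(x)=e^{-|x|/l}$, the Matérn-3/2 or MB2 form $(1+|x|/l)e^{-|x|/l}$, and the radial basis function (RBF) form $e^{-x^2/(2l^2)}$. The first has the largest possible margin, and the other two have none.

**Theorem 4.** *(a) Let the student be OU on the line, or periodized OU on a circle. For every input distribution, every $\sigma^2>0$ and every teacher with mismatch at most 2, the learning curve is non-increasing.*

*(b) Let student and teacher be both MB2 or both RBF on the line, with lengthscales $l>l_*$, and let $\kappa>(l/l_*)^2$. There are a distribution on three inputs and a common noise variance $\sigma^2=\sigma_*^2>0$ such that the mismatch on these inputs is at most $\kappa$ and $\epsilon(3)>\epsilon(2)$.*

The teacher in (a) need be neither stationary nor Markov.

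*Proof.* (a) Symmetrizing in (9),
$$J=\frac12\iint\{2\sigma^2G+Q\}\,A\,\frac{d\mu}{s}\frac{d\mu}{s},\qquad Q(x,z)=\{G(x,x)+G(z,z)\}\,G(x,z).$$
By (4) it suffices to show that $Q\succeq0$.

Scale the inputs so that $l=1$. Then $(1-\partial_x^2)C=2\delta(x-z)$. Since $G(x^i,z)=\sigma^2(\mathbf K^{-1}\mathbf k(z))_i$, the posterior covariance satisfies
$$(V-\partial_x^2)\,G=2\delta(x-z),\qquad V=1+2\sigma^{-2}\sum_i\delta(x-x^i). \tag{11}$$
This determines $G$, because a decaying or periodic solution of $f''=Vf$ has $\int(f'^2+Vf^2)=0$ and so vanishes.

On the line, let $\alpha$ solve $f''=Vf$ with $\alpha=e^x$ to the left of the data. Let $\beta$ solve it with $\beta$ a positive multiple of $e^{-x}$ to the right of the data. Solutions are convex wherever they are positive, so $\alpha$ is positive and increasing, and $\beta$ is positive and decreasing. Normalizing the Wronskian to $\alpha'\beta-\alpha\beta'=2$ gives the classical form
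$$G(x,z)=\alpha(x)\beta(z)\qquad(x\le z). \tag{12}$$
By monotonicity of $\alpha$ and $\beta$, for all $x$ and $z$,
$$Q(x,z)=\beta(x)\beta(z)\min\{\alpha(x)^2,\alpha(z)^2\}+\alpha(x)\alpha(z)\min\{\beta(x)^2,\beta(z)^2\}. \tag{13}$$
The minimum is the covariance function of Brownian motion, so both terms are positive semidefinite.

On a circle of circumference $R$, extend $V$ periodically to the line. The matrix which propagates $(f,f')$ over one period is a product of matrices
$$\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix},\qquad\begin{pmatrix}1&0\\2\sigma^{-2}&1\end{pmatrix}.$$
From any starting point it has positive entries and determinant one. Its eigenvalues are therefore $\lambda>1$ and $1/\lambda$, with eigenvectors of signs $(+,+)$ and $(+,-)$. This provides a positive increasing solution $\alpha$ and a positive decreasing solution $\beta$, with $\alpha(x+R)=\lambda\alpha(x)$ and $\beta(x+R)=\beta(x)/\lambda$.

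Normalize these as before, and define $\tilde G$ and $\tilde Q\succeq0$ on the line by (12) and (13). Both decay exponentially in $|x-z|$ and are invariant under a joint shift by $R$. By uniqueness in (11), $G(x,z)=\sum_k\tilde G(x,z+kR)$. In particular $G(x,x)=c_0\tilde G(x,x)$, with the constant $c_0=\sum_k\lambda^{-|k|}$. Consequently
$$Q(x,z)=c_0\sum_{k\in\mathbb Z}\tilde Q(x,z+kR)=\lim_{M\to\infty}\frac{c_0}M\sum_{j,k=1}^M\tilde Q(x+jR,z+kR),$$
which is a limit of positive semidefinite kernels.

(b) Give the inputs $0$ and $\eta$ probability $(1-p)/2$ each, and a distant input $z>0$ probability $p$. For both covariance functions, $c'(0)=0$ and $c''(0)=-1/l^2$. As $\eta\to0$, the covariance matrix of
$$\theta(0),\qquad\{\theta(\eta)-\theta(0)\}/\eta,\qquad\theta(z)$$
tends to that of $\theta(0),\theta'(0),\theta(z)$. As $z\to\infty$, this in turn tends to ${\rm diag}(1,l^{-2},1)$ for the student and ${\rm diag}(1,l_*^{-2},1)$ for the teacher. So the mismatch is at most $\kappa$ for large $z$ and all small $\eta$. By (2), all errors are then uniformly bounded.

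Let $\sigma^2=\sigma_*^2\to0$, so that the predictor tends to the noise-free interpolant of the distinct inputs seen, and then let $\eta\to0$. The errors at $0$ and $\eta$ vanish unless every training input equals $z$, which has probability $p^n$. If only one of $0,\eta$ has been seen, and $z$ has not, the prediction at $z$ is $c(z)\theta(0)$. If both have been seen, it is
$$c(z)\theta(0)+\gamma\,\theta'(0),\qquad\gamma=-l^2c'(z).$$
Call the errors of these two predictions $E_0$ and $E_1$. Under the teacher model, $\theta'(0)$ is uncorrelated with $\theta(0)$. With $\gamma_*=-l_*^2c_*'(z)$, it follows that
$$E_1-E_0=\gamma(\gamma-2\gamma_*)/l_*^2.$$
Now $\gamma=ze^{-z/l}$ for MB2 and $\gamma=ze^{-z^2/(2l^2)}$ for RBF. Since $l_*<l$, we have $\gamma_*/\gamma\to0$ as $z\to\infty$, so we can fix $z$ large enough that $E_1>E_0$.

For $n=2,3$ the limiting learning curve is
$$\epsilon(n)=p\,\{2^{1-n}E_0+(1-2^{1-n})E_1\}+O(p^2).$$
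Thus $\epsilon(3)-\epsilon(2)=p(E_1-E_0)/4+O(p^2)$ in the limit. Choosing $p$, then $\eta$, then $\sigma^2$ small enough proves the claim. ∎

In summary, at any finite signal-to-noise ratio the monotonicity of GP learning curves survives a definite amount of mismatch, given exactly by (7). The factor 2 that follows from the spectral approximation is the true threshold in the limit of high noise, and on compact spaces it is the threshold for infinitely many maxima. It also holds at all noise levels for one-dimensional OU students and for linear perceptrons with Gaussian inputs.

These results concern the existence of maxima rather than their height. By Cleveland's bound [2] and the monotonicity of the Bayes error, the curve cannot rise by more than a factor $9/8$ when $\kappa\le2$. They also leave aside students and teachers of different smoothness on a continuous domain, for which $\kappa$ is infinite. Finally, the examples of rising curves below $\kappa=2$ use very uneven input distributions. I do not know whether smooth stationary students with uniform inputs on a circle keep the full margin of 2 as the noise goes to zero.
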